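\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Sh}{Sh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}

\title{A Tight Uniform Convergence Bound for Every Fat-Shattering Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

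\begin{abstract}
Uniform convergence of a bounded class of functions is governed by its fat-shattering profile, that is, by its fat-shattering dimension as a function of the scale.
The sharpest known sample complexity bounds either use a single value of the profile or lose a constant factor in the scale, and both kinds can be off by an unbounded factor.
We prove a bound that uses the whole profile and loses nothing in the scale.
A matching lower bound shows that, for every profile, it gives the worst-case sample complexity up to a universal constant.
\end{abstract}

\begin{keyword}
Uniform convergence \sep Fat-shattering dimension \sep Rademacher complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $\cF$ be a class of functions from a domain $\cX$ to an interval $[a,b]$ of length $R$, and let $X,X_1,X_2,\dots$ be i.i.d.\ random elements of $\cX$. The largest error made in replacing expectations by averages over $m$ samples is
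\[
\Delta_m(\cF) \coloneqq \sup_{f\in\cF}\left|\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right| .
\]
The sample complexity $m^*_{\cF}(\e,\delta)$ of uniform convergence is the least sample size from which on $\pr(\Delta_m(\cF)>\e)\le\delta$, whatever the law of $X$.

\citet{Alon1997} proved that $m^*_\cF$ is finite everywhere exactly when the fat-shattering dimension $\fat_\gamma(\cF)$ of \citet{Kearns1994} is finite at every scale $\gamma>0$. Quantitative refinements were given by \citet{Bartlett1995,Bartlett1998}. \citet{Colomboni2025} removed the logarithmic factors from these estimates and obtained a bound of order $R^2\e^{-2}\bigl(\fat_{c\e}(\cF)+\ln(1/\delta)\bigr)$, with an unspecified small constant $c$.

Two stronger bounds are known, and neither implies the other. The first has the right scale. \citet{Aiyer2026} showed that finiteness of the dimension at any scale below $\e/2$ is enough, and \citet{Alon2026} then reached this scale without logarithmic factors:
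\begin{equation}\label{eq:single}
m^*_\cF(\e,\delta)=O\left(\inf_{0<\gamma<\e/2}\frac{R^2\bigl(\fat_\gamma(\cF)+\ln(2/\delta)\bigr)}{(\e-2\gamma)^2}\right).
\end{equation}
(Their scale parameter is twice the one used here.) The second takes advantage of the decay of the dimension at coarser scales. It follows from the integral inequality of \citet[Section~6]{Rudelson2006}; see also \citet{Fefferman2016}:
\begin{equation}\label{eq:rv}
m^*_\cF(\e,\delta)=O\left(\frac{\bigl(\int_{c\e}^{\infty}\sqrt{\fat_t(\cF)}\,dt\bigr)^2+R^2\ln(2/\delta)}{\e^2}\right).
\end{equation}
Here $c$ is again a small constant. It cannot be absorbed in the $O(\cdot)$, because $\fat_{c\e}(\cF)$ may exceed the dimension near $\e/2$ by any amount.

We prove an integral bound with no loss in the scale, which implies both \eqref{eq:single} and \eqref{eq:rv} and can be smaller than their minimum by an unbounded factor. We then show that this bound is attained, up to a universal constant, for every prescribed decay of the dimension. No regularity of the decay is needed.

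\section{Preliminaries}

We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $[m]=\{1,\dots,m\}$ and $y_+=\max\{y,0\}$. For $\ell\ge0$, $\clip_\ell(y)$ is the point of $[-\ell,\ell]$ nearest to $y$. The numbers $a<b$ are fixed and $R\coloneqq b-a$. Function classes are non-empty and countable and consist of measurable functions, so that all suprema below are measurable.

The cells of a partition $\cA$ are non-empty, and $|\cA|$ is their number. Probability and expectation conditioned on an event $B$ are written $\pr_B$ and $\E_B$. A Rademacher variable is uniform on $\{-1,1\}$. The Paley--Zygmund inequality states that
\[
\pr\bigl(Y\ge\theta\,\E[Y]\bigr)\ge(1-\theta)^2\,\frac{\E[Y]^2}{\E[Y^2]}
\]
for $\theta\in(0,1)$ and $Y\ge0$ with $0<\E[Y^2]<\infty$.

\section{The Uniform Convergence Bound and Its Tightness}

We first recall the dimension and then state the two results.

\begin{definition}[Fat-shattering dimension]
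Let $t>0$. A finite set $S\subset\cX$ is $t$-shattered by $\cF$ if there is $r\in\R^S$ such that each $\tau\in\{-1,1\}^S$ admits some $f\in\cF$ with $\tau(x)\bigl(f(x)-r(x)\bigr)\ge t$ for all $x\in S$. The supremum of the sizes of the $t$-shattered sets is denoted by $\fat_t(\cF)$.
\end{definition}

A \emph{profile} is a non-increasing function $d\colon(0,\infty)\to\N_0\cup\{\infty\}$ that vanishes on $(R/2,\infty)$. If $\cF\subset[a,b]^\cX$, then $t\mapsto\fat_t(\cF)$ is a profile. To a profile $d$ we associate
\[
M_d(\e,\delta)\coloneqq\inf_{0\le\gamma<\e/2}\frac{\bigl(\int_\gamma^\infty\sqrt{d(t)}\,dt\bigr)^2+R^2\ln(2/\delta)}{(\e-2\gamma)^2}\;.
\]

\begin{theorem}\label{thm:upper}
Let $\cF\subset[a,b]^\cX$ and let $X,X_1,X_2,\dots$ be i.i.d. For all $m\in\N$, $\gamma\ge0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta_m(\cF)\le 2\gamma+\frac{2^{18}}{\sqrt m}\int_\gamma^\infty\sqrt{\fat_t(\cF)}\,dt+R\sqrt{\frac{\ln(2/\delta)}{2m}}\;.
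\end{equation}
Consequently, if $d$ is a profile with $\fat_t(\cF)\le d(t)$ for all $t>0$, then $m^*_\cF(\e,\delta)\le2^{38}M_d(\e,\delta)$ for all $\e\in(0,R)$ and $\delta\in(0,1)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every profile $d$ there is a class $\cF\subset[a,b]^{[0,1)}$ such that $\fat_t(\cF)\le d(t)$ for all $t>0$, and
\[
m^*_\cF(\e,\delta)\ge2^{-13}M_d(\e,\delta)
\]
for all $\e\in(0,R/2)$ and $\delta\in(0,1/100]$.
\end{theorem}

Thus, for $\e<R/2$ and $\delta\le1/100$, the largest sample complexity among classes with profile at most $d$ is $\Theta\bigl(M_d(\e,\delta)\bigr)$. This is a worst-case statement, and a particular class may converge faster. The numerical constants are not optimized.

Bounding the integral by $(R/2)\sqrt{\fat_\gamma(\cF)}$ recovers \eqref{eq:single}. Taking $\gamma=c\e$ recovers \eqref{eq:rv} and the theorem of \citet{Colomboni2025}, for any fixed $c<1/2$. Two examples, with $R=1$ and $\delta$ fixed, show the size of the gain.
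\begin{itemize}
\item Let $d(t)=\infty$ for $t\le1/8$ and $d(t)=\lfloor(t-1/8)^{-p}\rfloor$ for $1/8<t\le1/2$, where $p>0$. Let $\e=1/4+\eta$ with $\eta\to0$. Then $M_d$ is of order $\eta^{-2}$ if $p<2$, of order $\eta^{-2}\ln^2(1/\eta)$ if $p=2$, and of order $\eta^{-p}$ if $p>2$. Bound \eqref{eq:single} gives $\eta^{-2-p}$, and \eqref{eq:rv} is eventually infinite for every fixed $c<1/2$.
\item Let $d(t)=\lfloor e^{1/t}\rfloor$ for $t\le1/2$, which is finite at every scale, and let $\e\to0$. Then $M_d$ is of order $e^{2/\e}$, an order reached at $\gamma=\e/2-\e^2$. Bound \eqref{eq:single} gives $\e^{-4}e^{2/\e}$, and \eqref{eq:rv} is exponentially larger for every fixed $c<1/2$.
\end{itemize}

The proofs of \citet{Rudelson2006}, \citet{Colomboni2025} and \citet{Alon2026} pass through Euclidean covering numbers of the class. Ours works instead with the maximizer of the Rademacher process. We subtract $\gamma$ times the sign vector from it, which accounts exactly for the term $2\gamma$ in \eqref{eq:main}. We then repeatedly halve the norm of what remains, by conditioning, centering at a quantile and clipping.

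Several ingredients have precedents. Reductions from real-valued functions to partially defined binary ones appear in \citet{Bartlett1998}, \citet{Long2001}, \citet{Aiyer2026} and \citet{Alon2026}. Our combinatorial input, Lemma~\ref{lem:partial}, is an averaged form of a theorem of \citet{Alon2026}. Conditioning on successive approximations of the maximizer was used by \citet{Zou2026} for partial binary classes, where a single dimension is involved. \citet[Section~6]{Rudelson2006} also discuss the sharpness of their integral.

\section{Auxiliary results}

The proof of Theorem~\ref{thm:upper} is split into six lemmas. The main one is Lemma~\ref{lem:halving}, which performs one halving step.

Fix $m\in\N$. Equip $\Omega\coloneqq\{-1,1\}^m$ with the uniform probability, and let $Z_i(\omega)\coloneqq\omega_i$. For $\mathbf x\in\cX^m$, put
\[
\Rad(\cF,\mathbf x)\coloneqq\E\left[\sup_{f\in\cF}\frac1m\sum_{i=1}^mZ_if(x_i)\right].
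\]
We begin with the usual reduction to this quantity.

\begin{lemma}[Symmetrization]\label{lem:sym}
Let $\cF\subset[a,b]^\cX$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\Delta_m(\cF)\le2\sup_{\mathbf x\in\cX^m}\Rad(\cF,\mathbf x)+R\sqrt{\frac{\ln(2/\delta)}{2m}}\;.
\]
\end{lemma}

\begin{proof}
Let $\Delta^\pm\coloneqq\sup_f\pm\bigl(\frac1m\sum_if(X_i)-\E[f(X)]\bigr)$. Take an independent copy $(X_i')$ of the sample, with the signs independent of both samples. Jensen's inequality and symmetry give
\[
\E[\Delta^\pm]\le\E\left[\sup_f\frac1m\sum_iZ_i\bigl(f(X_i)-f(X_i')\bigr)\right]\le2\sup_{\mathbf x}\Rad(\cF,\mathbf x).
\]
Changing one $X_i$ changes $\Delta^\pm$ by at most $R/m$. The bounded differences inequality \citep{McDiarmid1989} therefore gives $\pr(\Delta^\pm>\E[\Delta^\pm]+y)\le e^{-2my^2/R^2}$ for $y>0$. A union bound over the two signs finishes the proof.
\end{proof}

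In the rest of this section a \emph{random vector} is a map $u\colon\Omega\to\R^m$. We set
\[
\Gamma(u)\coloneqq\frac1m\sum_{i=1}^m\E[Z_iu_i],\qquad\|u\|^2\coloneqq\frac1m\sum_{i=1}^m\E[u_i^2],
\]
so that $|\Gamma(u)|\le\|u\|$. We denote by $I$ a uniform element of $[m]$ independent of the signs. Thus $\Gamma(u)=\E[Z_Iu_I]$ and $\|u\|^2=\E[u_I^2]$.

Fix a non-increasing function $D\colon(0,\infty)\to\N_0$ that vanishes for large arguments. We need a variant of shattering in which each coordinate must deviate in the direction of its own sign.

\begin{definition}[Admissible pair]\label{def:adm}
A random vector $u$ $t$-shatters $S\subset[m]$ on $A\subset\Omega$ if there is $r\in\R^S$ such that each $\tau\in\{-1,1\}^S$ admits some $\omega^\tau\in A$ with
\[
\omega^\tau_i=\tau_i\quad\text{and}\quad\tau_i\bigl(u_i(\omega^\tau)-r_i\bigr)\ge t\qquad\text{for all }i\in S.
\]
For a partition $\cA$ of $\Omega$, the pair $(u,\cA)$ is admissible if, for all $t>0$, every set that $u$ $t$-shatters on a cell of $\cA$ has at most $D(t)$ elements.
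\end{definition}

Admissibility survives all the operations that we shall perform.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $(u,\cA)$ be admissible and let $\cB$ refine $\cA$. Suppose that $v_i=\phi_{B,i}(u_i)$ on each $B\in\cB$, where every $\phi_{B,i}\colon\R\to\R$ is non-decreasing and $1$-Lipschitz. Then $(v,\cB)$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $v$ $t$-shatters $S$ on $B$, with witnesses $\omega^\tau$. For $i\in S$ let
\[
\alpha_i\coloneqq\min_{\tau:\tau_i=1}u_i(\omega^\tau),\qquad\beta_i\coloneqq\max_{\tau:\tau_i=-1}u_i(\omega^\tau).
\]
Both extrema are attained, so $\phi_{B,i}(\alpha_i)-\phi_{B,i}(\beta_i)\ge2t$. Hence $\alpha_i-\beta_i\ge2t$. With thresholds $(\alpha_i+\beta_i)/2$, the same witnesses show that $u$ $t$-shatters $S$ on the cell of $\cA$ containing $B$. Thus $|S|\le D(t)$.
\end{proof}

Admissibility will only give us control of the positive part of $Z_iv_i$. The next lemma turns this into two-sided control without decreasing $\Gamma$.

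\begin{lemma}[Clipping]\label{lem:clip}
For every random vector $v$ there is $\ell\ge0$ such that the random vector with coordinates $v_i'\coloneqq\clip_\ell(v_i)$ satisfies
\[
\Gamma(v')\ge\Gamma(v)\qquad\text{and}\qquad\|v'\|^2\le2\,\E\bigl[(Z_Iv_I)_+^2\bigr].
\]
\end{lemma}

\begin{proof}
Let $Y\coloneqq Z_Iv_I$ and $g(t)\coloneqq\E[\clip_t(Y)]$ for $t\ge0$. The function $g$ is continuous and equals $\Gamma(v)$ for large $t$, so it has a maximizer $\ell$. Put $W\coloneqq\clip_\ell(Y)=Z_Iv'_I$. Then $\Gamma(v')=g(\ell)\ge\Gamma(v)$. For $0\le t\le\ell$,
\[
0\le g(\ell)-g(t)=\E[(W-t)_+]-\E[(-W-t)_+].
\]
Integrating over $t\in[0,\ell]$ gives $\E[(-W)_+^2]\le\E[W_+^2]$. Therefore $\|v'\|^2=\E[W^2]\le2\E[W_+^2]\le2\E[Y_+^2]$.
\end{proof}

The cost of conditioning is measured by the following standard estimate.

\begin{lemma}\label{lem:bias}
Let $\cB$ be a partition of $\Omega$, and let $\mu$ be the random vector equal to $\mu^B\coloneqq\E_B[Z]$ on each $B\in\cB$. Then $\|\mu\|^2\le2\ln|\cB|/m$.
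\end{lemma}

\begin{proof}
We have $\E[Z_i\mu_i]=\E[\mu_i^2]$. By Jensen's inequality and $\cosh y\le e^{y^2/2}$,
\begin{align*}
\frac m2\|\mu\|^2&=\E\left[\sum_i\Bigl(Z_i\mu_i-\frac{\mu_i^2}2\Bigr)\right]\\
&\le\ln\sum_{B\in\cB}\E\left[\exp\sum_i\Bigl(Z_i\mu_i^B-\frac{(\mu_i^B)^2}2\Bigr)\right]\le\ln|\cB|.\qedhere
\end{align*}
\end{proof}

We turn to the combinatorial input. Let $A\subset\Omega$ be non-empty and let $h\colon A\to\{-1,0,1\}^m$, where $0$ stands for an undefined label. For $G\subset A$, let $\Sh(G)$ be the family of sets $S\subset[m]$ such that every element of $\{-1,1\}^S$ is the restriction of $h(\omega)$ for some $\omega\in G$. In particular, $\emptyset\in\Sh(G)$ exactly when $G\neq\emptyset$.

Up to constants, the next lemma follows from \citet[Theorem~2.4]{Alon2026}. To keep the paper self-contained we give a direct proof, which is a weighted version of the count of shattered sets used by \citet{Alon2021}.

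\begin{lemma}\label{lem:partial}
Suppose that all sets in $\Sh(A)$ have at most $\kappa\in\N_0$ elements, and let $\eta\in(0,1]$. There is a partition of $A$ into at most $\exp\bigl(4\kappa\ln^2(17/\eta)\bigr)$ cells such that every refinement $\cB$ of it satisfies
\begin{equation}\label{eq:overlap}
\frac1m\sum_{i=1}^m\sum_{B\in\cB}\min_{\sigma=\pm1}\pr\bigl(B\cap\{h_i=\sigma\}\bigr)\le\eta\,\pr(A).
\end{equation}
\end{lemma}

\begin{proof}
Refining a partition does not increase the left-hand side of \eqref{eq:overlap}, so it suffices to find one partition satisfying it. If $\kappa=0$, no $h_i$ takes both values $\pm1$, and the trivial partition works.

Let $\kappa\ge1$ and $\lambda\coloneqq6\kappa/(\eta m)$. For $G\subset A$ define
\[
\Phi(G)\coloneqq\sum_{S\in\Sh(G)}\lambda^{|S|},\qquad\Phi_i(G)\coloneqq\sum_{S\in\Sh(G),\,S\ni i}\lambda^{|S|-1}.
\]
For non-empty $G$ we have
\begin{equation}\label{eq:potential}
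1\le\Phi(G)\le\sum_{j=0}^\kappa\frac{(m\lambda)^j}{j!}\le\Bigl(\frac{6e}\eta\Bigr)^\kappa\le\Bigl(\frac{17}\eta\Bigr)^\kappa .
\end{equation}
Moreover, $\sum_i\Phi_i(G)\le\kappa\Phi(G)/\lambda=\eta m\Phi(G)/6$. Call $i$ \emph{good} for $G$ if $\Phi_i(G)\le\Phi(G)/2$. All but at most $\eta m/3$ indices are good.

Write $G_i^\sigma\coloneqq G\cap\{h_i=\sigma\}$. If $S$ belongs to both $\Sh(G_i^{1})$ and $\Sh(G_i^{-1})$, then $i\notin S$ and $S\cup\{i\}\in\Sh(G)$. Hence
\[
\Phi(G_i^{1})+\Phi(G_i^{-1})\le\Phi(G)+\Phi_i(G).
\]
For each good $i$ we can therefore fix a sign $\sigma=\sigma_i(G)$ with $\Phi(G_i^\sigma)\le\frac34\Phi(G)$.

Set $T\coloneqq\lfloor4\kappa\ln(17/\eta)\rfloor$ and $N\coloneqq\lceil3T/(2\eta)\rceil$, so that $T\le N\le2T/\eta$. Draw $\omega$ uniformly from $A$ and $I_1,\dots,I_N$ uniformly from $[m]$, all independently. Start from $G=A$. At step $n$, if $I_n$ is good for the current set $G$ and $h_{I_n}(\omega)=\sigma_{I_n}(G)$, replace $G$ by $G\cap\{h_{I_n}=\sigma_{I_n}(G)\}$ and call the step a \emph{cut}. Otherwise leave $G$ unchanged.

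The current set always contains $\omega$, and each cut multiplies $\Phi$ by at most $3/4$. By \eqref{eq:potential} and $\ln(4/3)>1/4$, there are at most $T$ cuts. Some step $n$ is thus a cut with probability at most $T/N\le2\eta/3$. Fix values of $I_1,\dots,I_{n-1}$ for which this bound holds conditionally.

Partition the points $\omega\in A$ according to the set $G$ reached just before step $n$. This set is determined by the list of earlier steps that were cuts. The number of cells is therefore at most
\[
\sum_{j\le T}\binom Nj\le\Bigl(\frac{eN}T\Bigr)^T\le\Bigl(\frac{17}\eta\Bigr)^T\le\exp\bigl(4\kappa\ln^2(17/\eta)\bigr).
\]
For a cell $B$ with associated set $G$, bound the minimum in \eqref{eq:overlap} by $\pr(B\cap\{h_i=\sigma_i(G)\})$ if $i$ is good, and by $\pr(B)$ otherwise. Terms of the first kind contribute $\pr(A)$ times the conditional probability of a cut at step $n$, hence at most $2\eta\pr(A)/3$. Terms of the second kind contribute at most $\eta\pr(A)/3$.
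\end{proof}

The last lemma combines the previous four.

\begin{lemma}[Halving]\label{lem:halving}
Let $(u,\cA)$ be admissible and let $s>0$ satisfy $\|u\|\le s$. There is an admissible pair $(u',\cB)$ such that
\begin{enumerate}[(i)]
\item $\ln|\cB|\le\ln|\cA|+2^{15}\sum_{k\ge0}(k+1)^2D(2^{k-4}s)$;
\item $\Gamma(u)\le\Gamma(u')+s\sqrt{8\ln|\cB|/m}$;
\item $\|u'\|\le s/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The partition.} For $k\in\N_0$ let $t_k\coloneqq2^{k-4}s$ and $\eta_k\coloneqq8^{-k}/404$. For each integer $l$ with $|l|\le50$, define
\[
h_i^{k,l}\coloneqq Z_i\,\Ind\{Z_i(u_i-lt_k)\ge t_k\}.
\]
On every cell of $\cA$, admissibility allows us to apply Lemma~\ref{lem:partial} to $h^{k,l}$ with $\kappa=D(t_k)$ and $\eta=\eta_k$. Split each cell of $\cA$ by the common refinement of the resulting partitions, only finitely many of which are non-trivial, and call the outcome $\cB$. Since $\ln(17/\eta_k)\le9(k+1)$ and $101\cdot4\cdot81\le2^{15}$, item (i) holds. Writing
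\[
o^{k,l}_{B,i}\coloneqq\min_{\sigma=\pm1}\pr_B\bigl(h^{k,l}_i=\sigma\bigr),
\]
we also have, for all $k$ and $l$,
\begin{equation}\label{eq:small-overlap}
\frac1m\sum_{i=1}^m\sum_{B\in\cB}\pr(B)\,o^{k,l}_{B,i}\le\eta_k .
\end{equation}

\emph{Centering.} Let $\mu$ be as in Lemma~\ref{lem:bias}. Call a pair $(B,i)$ \emph{balanced} if $|\mu_i^B|\le1/2$. If $(B,i)$ is not balanced, set $v_i\coloneqq0$ on $B$. If it is balanced, then $q\coloneqq\pr_B(Z_i=1)$ lies in $[1/4,3/4]$. In this case choose a quantile $y=y_{B,i}$ with
\[
\pr_B(u_i<y)\le q\le\pr_B(u_i\le y),
\]
and set $v_i\coloneqq u_i-y$ on $B$. Subtracting $\pr_B(Z_i=1,u_i\le y)$ from the right inequality, and $\pr_B(Z_i=1,u_i<y)$ from the left one, we get
\begin{align}
\pr_B(Z_i=1,\,u_i>y)&\le\pr_B(Z_i=-1,\,u_i\le y),\label{eq:q1}\\
\pr_B(Z_i=-1,\,u_i<y)&\le\pr_B(Z_i=1,\,u_i\ge y).\label{eq:q2}
\end{align}

Let $\rho_{B,i}\coloneqq\E_B[u_i^2]^{1/2}$. For a balanced pair, both $\pr_B(u_i\ge y)$ and $\pr_B(u_i\le y)$ are at least $1/4$. Hence $|y|\le2\rho_{B,i}$, and
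\[
\E_B[Z_i(u_i-v_i)]=\mu_i^By\le2|\mu_i^B|\rho_{B,i}.
\]
For an unbalanced pair, $\E_B[Z_i(u_i-v_i)]\le\rho_{B,i}\le2|\mu_i^B|\rho_{B,i}$ as well. Averaging over $B$ and $i$, and using the Cauchy--Schwarz inequality and Lemma~\ref{lem:bias}, we obtain
\begin{equation}\label{eq:cost}
\Gamma(u)-\Gamma(v)\le2\|\mu\|\,\|u\|\le s\sqrt{8\ln|\cB|/m}.
\end{equation}

\emph{The upper tail.} We claim that, for all $B$, $i$ and $k$,
\begin{equation}\label{eq:tail}
\pr_B(Z_iv_i>3t_k)\le2\,\pr_B(|u_i|>48t_k)+\sum_{|l|\le50}o^{k,l}_{B,i}.
\end{equation}
The left-hand side vanishes for unbalanced pairs. For a balanced pair, write $t=t_k$. The left-hand side is then $p_++p_-$, where
\[
p_+\coloneqq\pr_B(Z_i=1,\,u_i>y+3t),\qquad p_-\coloneqq\pr_B(Z_i=-1,\,u_i<y-3t).
\]
By \eqref{eq:q1} and \eqref{eq:q2}, each of $p_+$ and $p_-$ is at most $\min\{\pr_B(u_i\ge y),\pr_B(u_i\le y)\}$. This proves \eqref{eq:tail} when $|y|>48t$.

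If $|y|\le48t$, choose integers $l$ and $l'$ with
\[
y+t\le lt<y+2t,\qquad y-2t<l't\le y-t.
\]
They are distinct and lie in $[-50,50]$. The event defining $p_+$ is contained in $\{h_i^{k,l}=1\}$. Also $\{Z_i=-1,u_i\le y\}\subset\{h_i^{k,l}=-1\}$, so \eqref{eq:q1} yields $p_+\le o^{k,l}_{B,i}$. Likewise, the event defining $p_-$ is contained in $\{h_i^{k,l'}=-1\}$, and $\{Z_i=1,u_i\ge y\}\subset\{h_i^{k,l'}=1\}$, so \eqref{eq:q2} yields $p_-\le o^{k,l'}_{B,i}$. This proves the claim.

Put $Y\coloneqq Z_Iv_I$ and $U\coloneqq u_I$. Averaging \eqref{eq:tail} and using \eqref{eq:small-overlap},
\[
\pr(Y>3t_k)\le2\,\pr(|U|>48t_k)+8^{-k}/4 .
\]
Since $t_{k+1}=2t_k$, we have the pointwise bounds
\[
Y_+^2\le9t_0^2+27\sum_{k\ge0}t_k^2\,\Ind\{Y>3t_k\},\qquad\sum_{k\ge0}t_k^2\,\Ind\{|U|>48t_k\}\le\frac43\cdot\frac{U^2}{48^2}.
\]
Using $\sum_kt_k^28^{-k}=2t_0^2$, $t_0=s/16$ and $\E[U^2]\le s^2$, we conclude that
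\[
\E[Y_+^2]\le9t_0^2+\frac{72s^2}{48^2}+\frac{27}2t_0^2=\frac{9+8+13.5}{256}\,s^2\le\frac{s^2}8 .
\]

\emph{Clipping.} Let $u'$ be obtained from $v$ by Lemma~\ref{lem:clip}. Then $\|u'\|^2\le s^2/4$, which is (iii). Moreover $\Gamma(u')\ge\Gamma(v)$, which together with \eqref{eq:cost} gives (ii). On each cell of $\cB$, the coordinate $u_i'$ is either $0$ or $\clip_\ell(u_i-y_{B,i})$. Hence $(u',\cB)$ is admissible by Lemma~\ref{lem:contraction}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

It remains to iterate Lemma~\ref{lem:halving} and add up the costs.

\begin{proof}
Let $D(t)\coloneqq\fat_{\gamma+t}(\cF)$ and $J\coloneqq\int_0^\infty\sqrt{D(t)}\,dt$. There is nothing to prove if $J=\infty$. Otherwise $D$ is finite on $(0,\infty)$ by monotonicity, and it vanishes beyond $R/2$.

Fix $\mathbf x\in\cX^m$. Choose any family $(f_\omega)_{\omega\in\Omega}$ of members of $\cF$, and define
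\[
u_i^0(\omega)\coloneqq f_\omega(x_i)-\gamma\omega_i,\qquad\cA_0\coloneqq\{\Omega\}.
\]
Suppose that $u^0$ $t$-shatters $S$ on $\Omega$. In the notation of Definition~\ref{def:adm}, we have $\tau_i\bigl(f_{\omega^\tau}(x_i)-r_i\bigr)\ge\gamma+t$ for all $\tau$ and all $i\in S$. The points $x_i$, $i\in S$, are distinct: if $x_i=x_j$ with $i\ne j$ and $r_i\ge r_j$, a pattern with $\tau_i=1$ and $\tau_j=-1$ could not be realized. These points are thus $(\gamma+t)$-shattered by $\cF$, and $(u^0,\cA_0)$ is admissible.

Pick $s_0>\|u^0\|$ and let $s_j\coloneqq2^{-j}s_0$. Applying Lemma~\ref{lem:halving} successively with $s=s_0,s_1,\dots$ produces admissible pairs $(u^j,\cA_j)$ with $\|u^j\|\le s_j$. Then
\begin{align*}
\Gamma(u^0)
&\overset{\text{(a)}}\le\sqrt{\frac8m}\sum_{j\ge0}s_j\sqrt{\ln|\cA_{j+1}|}\\
&\overset{\text{(b)}}\le\frac{2^9}{\sqrt m}\sum_{j\ge0}s_j\sum_{n=0}^j\sum_{k\ge0}(k+1)\sqrt{D(2^{k-4}s_n)}\\
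&\overset{\text{(c)}}=\frac{2^{10}}{\sqrt m}\sum_{k\ge0}(k+1)\sum_{n\ge0}s_n\sqrt{D(2^{k-4}s_n)}\\
&\overset{\text{(d)}}\le\frac{2^{10}}{\sqrt m}\sum_{k\ge0}(k+1)\,2^{5-k}J
=\frac{2^{17}J}{\sqrt m}\;.
\end{align*}
The labelled steps are justified as follows.
\begin{enumerate}[(a)]
\item Sum item (ii) of Lemma~\ref{lem:halving} over the iterations, and use $|\Gamma(u^j)|\le s_j\to0$.
\item Use item (i) of Lemma~\ref{lem:halving}, $\ln|\cA_0|=0$, and the subadditivity of the square root.
\item Exchange the sums, whose terms are non-negative, and use $\sum_{j\ge n}s_j=2s_n$.
\item By monotonicity, $z\sqrt{D(z)}\le2\int_{z/2}^z\sqrt{D(t)}\,dt$. For fixed $k$, the intervals $(z/2,z]$ with $z=2^{k-4}s_n$, $n\ge0$, are disjoint.
\end{enumerate}
Since $\Omega$ is finite, the supremum of $\gamma+\Gamma(u^0)$ over all families $(f_\omega)$ equals $\Rad(\cF,\mathbf x)$. We have proved that
\[
\Rad(\cF,\mathbf x)\le\gamma+\frac{2^{17}}{\sqrt m}\int_\gamma^\infty\sqrt{\fat_t(\cF)}\,dt,
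\]
and Lemma~\ref{lem:sym} gives \eqref{eq:main}.

By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:main} is at most
\[
2\gamma+\sqrt{2^{37}\bigl(J^2+R^2\ln(2/\delta)\bigr)/m}.
\]
If $m>2^{37}M_d(\e,\delta)$, this is at most $\e$ for some $\gamma<\e/2$. Since $M_d(\e,\delta)\ge\ln2$ for $\e<R$, we get $m^*_\cF(\e,\delta)\le2^{37}M_d(\e,\delta)+1\le2^{38}M_d(\e,\delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The extremal class is a weighted sum of classes of unions of intervals, one for each dyadic range of values of $d$. The deviations of the summands add up, and this produces the integral.

\begin{proof}
\emph{The class.} Split $(0,R/2]$ into the possibly empty intervals
\begin{gather*}
T_{-1}\coloneqq\{d=0\},\qquad T_0\coloneqq\{1\le d<16\},\qquad T_\infty\coloneqq\{d=\infty\},\\
T_k\coloneqq\{2^{k+3}\le d<2^{k+4}\}\quad(k\in\N).
\end{gather*}
Let $w_k$ be twice the length of $T_k$, so that the $w_k$ sum to $R$. Let $\chi$ be the indicator of $[0,1/2)$ and $\cH_0\coloneqq\{0,\chi\}$. For $k\in\N\cup\{\infty\}$, let $\cH_k$ consist of the indicators of finite unions of at most $2^k$ intervals $[p,q)\subset[0,1)$ with rational endpoints. Every $\cH_k$ contains $0$ and $\chi$. Let $\cF$ be the set of functions
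\begin{equation}\label{eq:class}
f=a+w_{-1}\chi+\theta\sum_{k\in\N_0\cup\{\infty\}}w_kh_k,
\end{equation}
where $\theta\in(0,1)$ is rational, $h_k\in\cH_k$, and only finitely many $h_k$ are non-zero. This class is countable and $[a,b]$-valued.

\emph{Its dimension.} It is enough to consider $t\in T_k$ with $k<\infty$. The sets $T_j$ with $j>k$ lie in $(0,t)$, so $\sum_{j>k}w_j\le2t$. Let $g$ be obtained from \eqref{eq:class} by deleting the terms of index greater than $k$. Since $\theta<1$, we have $0\le f-g<2t$. Thus $f(x)\ge r(x)+t$ implies $g(x)>r(x)-t$, while $f(x)\le r(x)-t$ implies $g(x)\le r(x)-t$. If $S$ is $t$-shattered with thresholds $r$, every subset of $S$ is therefore of the form $\{x\in S:g(x)>r(x)-t\}$.

If $k=-1$, there is only one $g$, so $S$ is empty. If $k=0$, the functions $g$ are totally ordered, so $|S|\le1$. If $k\ge1$, each $g$ is a step function with at most $1+\sum_{j=1}^k2^{j+1}<2^{k+2}$ jumps. Form $\lfloor|S|/2\rfloor$ disjoint pairs of consecutive points of $S$, and select from each pair one point whose threshold is at least that of the other. A function $g$ realizing the selected subset has a jump within each pair. Hence $|S|<2^{k+3}$. In all cases $\fat_t(\cF)\le d(t)$.

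\emph{Its deviations.} Let the $X_i$ be uniform on $[0,1)$. Fix $\e<R/2$, $\delta\le1/100$ and $m<2^{-13}M_d(\e,\delta)$. We show that $\pr(\Delta_m(\cF)>\e)>\delta$.

Write $L\coloneqq\ln(2/\delta)>5$ and $\nu(h)\coloneqq\frac1m\sum_ih(X_i)-\E[h(X)]$. Let $V_k\coloneqq\sup_{h\in\cH_k}\nu(h)$, so that $V_k\ge\max\{0,\nu(\chi)\}$. The $h_k$ in \eqref{eq:class} can be chosen separately and $\theta$ can be taken close to $1$, so
\begin{equation}\label{eq:additive}
\Delta_m(\cF)\ge w_{-1}\nu(\chi)+\sum_{k\in\N_0\cup\{\infty\}}w_kV_k .
\end{equation}
Call $k\in\N\cup\{\infty\}$ \emph{large} if $2^k\ge m$. For large $k$ we have $V_k=1$, as is seen by covering the sample with very short intervals. Let $2\gamma$ be the sum of the $w_k$ over large $k$. Up to an endpoint, the corresponding sets $T_k$ make up $(0,\gamma)$. Put $K\coloneqq\{k\in\N:2^k<m\}$ and $Q\coloneqq\sum_{k\in K}w_k2^{k/2}$. Since $\sqrt d\le4\cdot2^{k/2}$ on $T_k$ for $k\ge0$,
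\begin{equation}\label{eq:JQ}
\int_\gamma^\infty\sqrt{d(t)}\,dt\le2R+2Q .
\end{equation}

Two cases are immediate from \eqref{eq:additive}. If $m<L$, then with probability $2^{-m}>2e^{-L}=\delta$ we have $\nu(\chi)=1/2$, and so $\Delta_m(\cF)\ge R/2>\e$. If $2\gamma>\e$, then with probability at least $1/2$ we have $\nu(\chi)\ge0$, and so $\Delta_m(\cF)\ge2\gamma>\e$. From now on assume $m\ge L$ and $2\gamma\le\e<R/2$. We derive two lower bounds.

First, $2m\nu(\chi)$ is a sum of $m$ independent Rademacher variables. A sum of $n$ such variables has fourth moment at most $3n^2$. By symmetry and the Paley--Zygmund inequality applied to its square, it is at least $\sqrt n/2$ with probability at least $3/32$. Split $[m]$ into $N\coloneqq\lfloor L/3\rfloor\ge L/6$ blocks, each of size at least $m/(2N)$. With probability at least $(3/32)^N>e^{-4L/5}>\delta$, every block satisfies the above bound, and then
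\[
\nu(\chi)\ge\sqrt{\frac N{32m}}\ge\frac1{14}\sqrt{\frac Lm}.
\]
By \eqref{eq:additive}, with probability greater than $\delta$,
\begin{equation}\label{eq:low1}
\Delta_m(\cF)\ge2\gamma+(R-2\gamma)\nu(\chi)\ge2\gamma+\frac{R\sqrt L}{28\sqrt m}.
\end{equation}

Second, for $k\in K$ let $Y_k\coloneqq\frac12\sum_E|\nu(\Ind_E)|$, where $E$ ranges over the $2^k$ dyadic intervals of length $2^{-k}$. The numbers $\nu(\Ind_E)$ sum to zero, so $Y_k=\sum_E\nu(\Ind_E)_+\le V_k$. Each $m\nu(\Ind_E)$ is a centered binomial variable whose variance $\sigma^2$ satisfies $1/2\le m2^{-k-1}\le\sigma^2\le m2^{-k}$. Its fourth moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By H\"older's inequality, its first absolute moment is at least $\sigma/\sqrt5$. For $Y\coloneqq\sum_{k\in K}w_kY_k$, linearity and Minkowski's inequality give
\[
\E[Y]\ge\frac Q{2\sqrt{10m}},\qquad\E[Y^2]^{1/2}\le\frac Q{2\sqrt m}.
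\]
By the Paley--Zygmund inequality, $Y\ge Q/(4\sqrt{10m})$ with probability at least $1/40$; this is trivial if $Q=0$. Replacing every $X_i$ by $1-X_i$ preserves the law of the sample and, almost surely, preserves $Y$ and changes the sign of $\nu(\chi)$. Hence, with probability at least $1/80>\delta$, the bound on $Y$ holds together with $\nu(\chi)\ge0$. On that event \eqref{eq:additive} gives
\begin{equation}\label{eq:low2}
\Delta_m(\cF)\ge2\gamma+Y\ge2\gamma+\frac Q{28\sqrt m}.
\end{equation}

Let $G\coloneqq\max\{R\sqrt L,Q\}>0$. The stronger of \eqref{eq:low1} and \eqref{eq:low2} shows that $\Delta_m(\cF)\ge2\gamma+G/(28\sqrt m)$ with probability greater than $\delta$. If $2\gamma=\e$, we are done. Otherwise, the integral in \eqref{eq:JQ} is at most $3G$, and so
\[
2^{13}m<M_d(\e,\delta)\le\frac{10G^2}{(\e-2\gamma)^2}.
\]
As $10\cdot28^2<2^{13}$, this gives $G/(28\sqrt m)>\e-2\gamma$, which completes the proof.
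\end{proof}

\end{document}
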